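# A Short Proof and Exact Conditions for Two-Partition Facets in Directed Cycle-Based Survivable Network Design

Claude

*Autonomous unpublished manuscript*

Rajan and Atamtürk stated conditions under which the 2-partition inequality defines a facet for their directed cycle model of survivable network design. We give a short proof of a corrected form of this theorem. It uses one construction, in which flow and slack are spread over the cut in proportion to capacity. For cuts with at least three edges and 2-edge-connected sides, our conditions are necessary as well as sufficient. Thus, we prove the original statement in every instance in which it is true, and identify the instances in which it is false.

**Keywords:** survivable network design; directed cycles; valid inequalities; facets

## 1. INTRODUCTION

Capacitated survivable network design asks for integral edge capacities of least cost that carry a given set of demands even after one edge is lost. In the model of Rajan and Atamtürk [8], the flow on each arc is protected by slack on directed cycles that traverse its edge in the opposite direction. If $d_A$ is the larger of the two total demands across a cut, then the cut must hold $d_A$ units of flow and $d_A$ units of slack. Its capacity is therefore at least $\eta=\lceil 2d_A\rceil$. This bound is the *2-partition inequality*. The main polyhedral result of [8], Theorem 3.1 there, gives conditions for it to define a facet.

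Inequalities on cuts have a long history in network design without failures; see [3, 5] and the survey [1]. In [7], facets of cut-set polyhedra are lifted to the whole network when both sides of the cut are connected. Facets for subsystems with survivability constraints are given in [4], and facet conditions for partition inequalities in a model with directed p-cycles are given in [2]. These articles concern other polyhedra, and we use none of their results.

The closest work is the proof in [8], which is the only earlier argument for this theorem that we know. It distinguishes two cases according to the demands, and builds solutions on two or three cut edges with up to five individually weighted cycles. We keep its general plan: the standard method of determining all equations of a face [9], carried out by small perturbations along cycles, including the fundamental cycles of a tree. Our proof differs in the points that are perturbed. On every cut edge we reserve exactly half of the capacity as slack, and we route the demand in proportion to capacity. Feasibility then follows from $2d_A<\eta$, with no cases. Because the construction can open the edges of any cycle that the face permits, a single argument handles all flow and cycle coefficients, inside the sides and across the cut.

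The statement in [8] needs a correction. For a cut with $m\ge3$ edges and 2-edge-connected sides, we prove that the inequality defines a facet if and only if $2d_A$ is not an integer, no cycle uses more than $\eta$ cut edges, and $(m,\eta)\ne(3,3)$. Each of these conditions can fail under the hypotheses of [8]. The validity of the inequality, and hence its use as a cutting plane, is not affected.

Section 2 recalls the model. Section 3 contains the facet proof, followed by the converse and a comparison with the original statement. Section 4 gives concluding remarks.

## 2. MODEL

Let $G=(N,E)$ be a simple undirected graph, and let $F$ contain the two arcs $(ij)$ and $(ji)$ of each edge $[ij]\in E$. Cycles are directed and repeat no node. As in [8, Section 2.3], slack is reserved on cycles with at least three arcs, and $\mathscr C$ denotes the set of these cycles. We call a cycle with two arcs a *digon*.

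Commodity $k\in K$ has source $s_k$, destination $t_k$, and demand $d_k\ge 0$. Its supply $b^k_i$ is $d_k$ at $s_k$, $-d_k$ at $t_k$, and zero elsewhere. The variables are the flows $x^k_{ij}\in\mathbb R_+$, the slacks $z_C\in\mathbb R_+$, and the capacities $y_e\in\mathbb Z_+$. Write

$$X_{ij}=\sum_{k\in K}x^k_{ij},\qquad Z_{ij}=\sum_{C\in\mathscr C:\,(ij)\in C}z_C$$

for the total flow and slack on arc $(ij)$. The constraints of the model, named RFC in [8], are

$$\sum_{j:(ij)\in F}x^k_{ij}-\sum_{j:(ji)\in F}x^k_{ji}=b^k_i\qquad\forall\, i\in N,\ k\in K,\tag{1}$$

$$X_{ij}\le Z_{ji}\qquad\forall\,(ij)\in F,\tag{2}$$

$$X_{ij}+Z_{ij}\le y_{[ij]}\qquad\forall\,(ij)\in F.\tag{3}$$

Let $P$ be the convex hull of the feasible solutions. We write $v(S)$ for the sum of the entries of a vector $v$ over a set $S$, and $\mathbf 1_e$ for one unit of capacity on edge $e$.

## 3. TWO-PARTITION INEQUALITIES

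Partition $N$ into nonempty sets $A$ and $B$, and call the subgraphs they induce the *sides*. Let $[AB]$ be the set of *cut edges*, which join the sides, and let $m=|[AB]|$. The arcs from $A$ to $B$ form the set $AB$, and their reverses form $BA$. Let $d_A$ be the total demand from $A$ to $B$ and $d_B$ that from $B$ to $A$, with the sides named so that $d_A\ge d_B$.

A cycle enters $A$ as often as it leaves $A$. Hence (1)–(3) give

$$y([AB])\ge X(AB)+Z(AB),\qquad Z(AB)=Z(BA)\ge X(AB)\ge d_A.\tag{4}$$

Rounding yields the 2-partition inequality of [8],

$$y([AB])\ge\eta:=\lceil 2d_A\rceil.\tag{5}$$

Let $\Phi$ be the face of $P$ that it defines. This face is the convex hull of the feasible solutions with $y([AB])=\eta$.

We will assume that both sides are *2-edge-connected*, i.e., each side is connected and each of its edges lies on a cycle of $\mathscr C$ within that side. This covers 2-connected sides as well as single nodes.

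### 3.1. Sufficient Conditions

**Theorem 3.1.** *Suppose that $m\ge3$ and both sides are 2-edge-connected. Inequality* (5) *defines a facet of $P$ if*

(a) *$2d_A$ is not an integer,*

(b) *no cycle of $\mathscr C$ uses more than $\eta$ cut edges, and*

(c) *$(m,\eta)\neq(3,3)$.*

**Proof.** Because the sides are connected, for any two distinct cut edges some cycle of $\mathscr C$ leaves $A$ by the first, returns by the second, and uses no other cut edge. So (b) gives $h:=\lfloor\eta/2\rfloor\ge1$. We have $mh\ge2h+1\ge\eta$, with equality throughout only if $m=\eta=3$. By (c), therefore, $mh\ge\eta+1$.

Call $w\in\{0,1,\dots,h\}^{[AB]}$ *balanced* if $w([AB])=\eta$. For each balanced $w$ we construct a feasible solution $p(w)\in\Phi$ with capacities $w$ on the cut, such that

$$\text{(2) and (3) are strict on all arcs, except those of cut edges with } w_e=0.\tag{6}$$

*Construction.* Form a list $e_1,\dots,e_\eta$ in which each cut edge $e$ fills $w_e$ consecutive positions, and read indices modulo $\eta$. Positions $i$ and $i+h$ are $h$ or $\eta-h\ge h$ apart in the list, so $e_i\ne e_{i+h}$. For each $i=1,\dots,\eta$:

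- add slack $1/2$ to a cycle that leaves $A$ by $e_i$, returns by $e_{i+h}$, and uses no other cut edge;
- send a fraction $1/\eta$ of each commodity with ends on opposite sides along a path whose only cut edge is $e_i$.

Route the other commodities within their sides. On both arcs of a cut edge $e$ we now have

$$Z=w_e/2,\qquad X\le (d_A/\eta)\,w_e .$$

Since $d_A/\eta<1/2$ by (a), constraints (2) and (3) hold on these arcs, strictly if $w_e>0$. Finally, put enough slack on the cycles within the sides to make (2) strict on all remaining arcs, and then enough integral capacity on their edges to make (3) strict. This gives $p(w)$.

Now let $\pi x+\alpha z+\beta y$ be any linear function that is constant on $\Phi$.

*Flow and cycle coefficients.* Let $C$ be a cycle of $\mathscr C$ or a digon. Put one unit on each of its cut edges, of which there are at most $\eta$ by (b). Since $mh\ge\eta$, we can add further units to reach a balanced $w$. By (6), the solution $p(w)$ stays in $\Phi$ if we send a small extra amount of any commodity $k$ around $C$, or, when $C\in\mathscr C$, if we increase $z_C$ slightly. Hence $\pi^k(C)=0$ for all such $C$ and all $k$, and $\alpha=0$.

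Cycles and digons span the space of circulations. Indeed, fix a spanning tree of $G$. Subtracting from a circulation a multiple of the fundamental cycle of each nontree arc leaves a circulation on the tree, which is a combination of digons. Any two solutions of (1) differ by a circulation in each commodity, so $\pi x$ is constant on $P$. Thus $\beta y$ is constant on $\Phi$.

*Capacity coefficients.* Adding a unit of capacity to an edge $e\notin[AB]$ keeps a solution in $\Phi$, so $\beta_e=0$. Let $e$ and $f$ be distinct cut edges. Since $mh\ge\eta+1$, there is a vector $u\in\{0,\dots,h\}^{[AB]}$ with $u([AB])=\eta+1$ and $u_e,u_f\ge1$. Both $u-\mathbf 1_e$ and $u-\mathbf 1_f$ are balanced, and comparing $p(u-\mathbf 1_e)$ with $p(u-\mathbf 1_f)$ gives $\beta_e=\beta_f$.

Consequently, every linear function that is constant on the nonempty face $\Phi$ agrees on $P$ with a multiple of $y([AB])$ plus a constant. Also $\Phi\ne P$, because capacity can always be added to the cut. So $\Phi$ is a facet. ■

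### 3.2. Necessary Conditions

The facet proof is complete. The next theorem shows that none of its three conditions can be relaxed.

**Theorem 3.2.** *Suppose that $m\ge3$ and both sides are 2-edge-connected. If* (5) *defines a facet of $P$, then* (a), (b), *and* (c) *hold.*

**Proof.** Take $p\in\Phi$ and any cut edge $f$. Since $\Phi$ is a facet, $\Phi$ and $p+\mathbf 1_f$ affinely span $P$. So a linear function that does not involve $y_f$ and is constant on $\Phi$ is constant on $P$. However, adding $1$ to every slack and $|\mathscr C|$ to every capacity preserves feasibility and increases $Z(AB)$, each $z_C$, and each $y_e$. Therefore none of these functions is constant on $\Phi$. We show that one of them would be constant if a condition failed. Consider any feasible solution in $\Phi$.

If (a) fails, then $y([AB])=2d_A$, and (4) forces $Z(AB)=d_A$.

If (b) fails for a cycle $C$, then $z_C=0$. Otherwise, by (3) and integrality, more than $\eta$ cut edges would have capacity at least one.

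If (c) fails, then $m=\eta=3$ and $d_A>1$. Let $(ij)\in AB$ and $S=AB\setminus\{(ij)\}$. Every cycle of $\mathscr C$ through $(ji)$ uses an arc of $S$, so $X_{ij}\le Z_{ji}\le Z(S)$. Hence

$$1<d_A\le X(S)+X_{ij}\le X(S)+Z(S)\le 3-y_{[ij]}.$$

The three cut capacities are thus at most one and sum to three, so each equals one. ■

### 3.3. Comparison with the Original Statement

Let $r_A=2d_A-\lfloor 2d_A\rfloor$. Theorem 3.1 of [8] asserts that (5) defines a facet whenever $m\ge3$, both sides are 2-connected, and

$$r_A>1/2\quad\text{or}\quad d_A>\max\{d_B,2\}.\tag{7}$$

These graph assumptions imply ours. By Theorem 3.2, every instance in which the assertion is true satisfies (a)–(c), and so is covered by our Theorem 3.1. The following examples show that the assertion is not always true.

**EXAMPLE 1.** Let $G$ be the complete graph on eight nodes with $|A|=|B|=4$, and let a single commodity go from $A$ to $B$ with demand $2.9$. Both alternatives in (7) hold, and $\eta=6$. A Hamiltonian cycle $C$ that alternates between the sides uses eight cut edges. Thus $z_C=0$ throughout $\Phi$, and $\Phi$ is not a facet. The same happens for any fixed demand in a large enough complete graph, so no condition on $d_A$ and $d_B$ alone repairs the statement. The step of [8] that fails is the addition of slack to an arbitrary crossing cycle, at a solution in which only two or three cut edges have capacity.

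**EXAMPLE 2.** Let both sides be triangles, and let $d_B=0$. If all nine cut edges are present and $d_A=3$, then (7) holds, but (a) fails. If the cut is a perfect matching and $d_A=1.4$, then (7) holds, but (c) fails. In each instance the other two conditions are satisfied.

Theorem 3.1 also gives facets that (7) misses. For two triangles joined by a perfect matching, with $d_A=d_B=2.2$, conditions (a)–(c) hold although (7) does not.

The obstruction in Example 1 comes only from variables that vanish on the face, and it disappears when they are removed.

**Corollary 3.3.** *Suppose that $m\ge3$, both sides are 2-edge-connected, $\eta\ge2$, and* (a) *and* (c) *hold. Then* (5) *is facet-defining for the model restricted to the cycles of $\mathscr C$ with at most $\eta$ cut edges.*

**Proof.** Repeat the proof of Theorem 3.1, using a spanning tree with exactly one cut edge. Its fundamental cycles and the cycles used in $p(w)$ have at most two cut edges, so all of them belong to the restricted model. ■

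Finally, suppose that one reads the model of [8] as allowing slack on digons too. The construction can then use the digon on $e_i$ as its $i$th cycle, and the bound $w_e\le h$ is no longer needed. Under the same graph assumptions, our proofs show that (5) defines a facet exactly when (a) and (b) hold. Example 1 remains a counterexample under this reading.

## 4. CONCLUSIONS

For cuts with at least three edges and 2-edge-connected sides, we determined exactly when the 2-partition inequality defines a facet of the directed cycle model. Dividing flow and slack in proportion to capacity replaced the case-by-case constructions of [8], and it also revealed the conditions missing from the original statement.

We have not treated sides that contain a bridge. Flow on such a bridge can be protected only by cycles that cross the cut, so demands within a side then compete for the capacity of the cut.
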